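# Exact Convergence Exponents and SNR Control for Federated Learning under Constant Downlink Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for federated learning (FL) over a noisy downlink contain an error floor, and the usual remedy is to raise the signal-to-noise ratio (SNR) polynomially with the number of rounds $K$. We determine when this floor is real and what replaces it when it is not. Let the downlink add white Gaussian noise of total variance $N^2$ to a model of dimension $d\ge\log^2K$. If the losses remain $L$-smooth on a complex neighborhood of width $\tau$, there is no floor at any noise level. The minimax expected squared gradient norm is $K^{-2\gamma/(2+\gamma)+o(1)}$ for non-convex objectives and $K^{-\gamma+o(1)}$ for strongly convex ones, where
$$\gamma=\frac2\pi\arcsin\frac1{\cosh(\pi N/2\tau)}.$$
The optimal methods add further noise at the server and reweight the replies. They need no channel code, no client memory and no bounded client dissimilarity. In particular, any constant noise level below $\tau\log3/\pi$ permits a rate faster than $\mathcal O(1/\sqrt K)$. In the strongly convex case, an SNR of order $\log^2K$ is necessary and sufficient for the noise-free rate $\mathcal O(1/K)$. Finally, for classes defined by bounds on all derivatives, the floor can be removed if and only if the class is quasi-analytic.

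## I. Introduction

In FL, a server repeatedly sends a model to clients, which compute updates on their own data and send them back. Over analog wireless links both messages are corrupted, and the two corruptions act differently. Uplink noise is added to the update and can be averaged out. Downlink noise moves the point at which the gradient is computed, which creates a bias.

Upadhyay and Hashemi [1] quantified this asymmetry for smooth non-convex losses. In their bounds the uplink term decays with $K$, while the downlink contributes a constant of order $L^2N^2$. They therefore propose to divide the downlink noise variance by a factor proportional to the round index. Their Remark 2 asks for lower bounds valid for every algorithm, and for the SNR scaling that such bounds would dictate. We answer this question for analytic losses, where the noise level turns out to set the *exponent* of convergence. We also identify the smoothness classes in which a floor remains.

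### A. Related Works

Noisy downlinks are analyzed in [1]–[4]. Wei and Shen [3] retain the $\mathcal O(1/K)$ rate for strongly convex losses with an SNR that grows quadratically in the round index. The recent non-convex analysis in [4] again has a downlink term that the learning rate cannot reduce. These are upper bounds for particular methods, and they do not assume analyticity. Lower bounds are known for a noisy uplink with a perfect downlink [5] and for randomly sparsified server messages [6].

Adding noise and extrapolating back to zero noise is the idea of SIMEX [7] and of zero-noise extrapolation in quantum computing [8]. Finite-order extrapolation is used to debias stochastic gradients in [9]. It is classical that harmonic measure governs the stability of analytic continuation [10], [11], and this principle has yielded minimax exponents in statistics [12]. Our Lemma 1 is an instance of the Carleman–Goluzin–Krylov formula [13].

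Our non-convex method follows the recursive gradient tracking of [14], [15], with finite differences replacing the Hessian-vector products of [15]. Our non-convex lower bound uses the randomly rotated chains of [16] and the probabilistic oracles of [17]. Those chains use smooth functions that vanish on an interval, so they are not analytic and a different construction is required.

### B. Contributions

- We find the exact minimax exponent at every constant downlink noise level, for strongly convex (Theorem 1) and non-convex (Theorem 2) analytic objectives. The lower bounds allow arbitrary adaptive server rules and local steps.
- We prove that the floor can be removed exactly when the loss class satisfies the Denjoy–Carleman condition (Theorem 3). Infinite differentiability is not enough.
- We derive the resulting SNR requirements (Corollary 1). For analytic losses, they replace polynomial SNR growth by no growth or by $\log^2K$ growth.

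## II. Preliminaries and System-Model

There are $n\ge2$ clients with losses $f_i:\mathbb R^d\to\mathbb R$, and the objective is $f=\frac1n\sum_if_i$. In each of $K$ rounds, the server contacts at most $r$ clients of its choice. It then outputs a point $\hat w$. A contact has the following three steps.

### A. Noisy downlink communication

The server sends a vector $w$ and the client receives $w+\nu$. The noise $\nu$ is drawn afresh in each contact.

### B. Client level computation

The client computes at most $E$ stochastic gradients, at points $w+\nu+a_1,\dots,w+\nu+a_E$. Each offset may depend on everything that happened before the contact, on internal randomness, and on the earlier stochastic gradients of this contact. It does not otherwise depend on $\nu$. This covers FedAvg as in [1], as well as momentum, adaptive steps and control variates. It excludes decoding a channel code and averaging several received models.

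### C. Noisy uplink communication

The client uploads any function of what it has seen, and the channel adds a noise $e$. Our algorithms upload a single stochastic gradient. Our lower bounds hold even if the server learns $\nu$ and all the stochastic gradients exactly at the end of the contact.

### D. Main assumptions

Let $\mathcal T_\tau=\{z\in\mathbb C^d:\|\operatorname{Im}z\|<\tau\}$. All norms are Euclidean or the induced operator norms.

**Assumption 1 (Complex smoothness).** Each $f_i$ extends holomorphically to $\mathcal T_\tau$, and $\|\nabla^2f_i\|\le L$ there.

This is $L$-smoothness, required slightly off the real space. For features of norm at most one, logistic regression satisfies it with $\tau=\pi/2$ and $L=1/2$. Least squares and the non-convex squared loss of a sigmoid with bounded labels satisfy it with other constants.

**Assumption 2 (Non-negativity).** $f_i\ge0$ for all $i$, and $f(0)\le\Delta$.

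As in [1], the consequence $\|\nabla f_i\|^2\le2Lf_i$ takes the place of bounded client dissimilarity.

**Assumption 3 (Bounded variance).** Each stochastic gradient uses fresh randomness, is unbiased, and has variance at most $\sigma^2$.

**Assumption 4 (Noise model).** The channel noises are independent of each other and of everything else, with $\nu\sim\mathcal N(0,\frac{N^2}dI)$, $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le U^2$.

The minimax risk in high dimension is
$$\mathcal R_K=\sup_{d\ge\log^2K}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(\hat w)\|^2 .$$
We write $\mathcal R_K^{\rm sc}$ when $f$ is also required to be $\mu$-strongly convex, with $0<\mu\le L/4$. The individual $f_i$ need not be convex.

The parameters $L,\tau,\Delta,\sigma,N>0$ and $U,\mu,n,r,E$ are known and fixed unless stated otherwise. We also fix a slack $\kappa\in(0,1/4]$. Constants $c,C$ may depend on all of these, but never on $d$ or $K$. Define
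$$\gamma(x)=\frac2\pi\arcsin\frac1{\cosh(\pi x/2)}=1-\int_0^x\frac{ds}{\cosh(\pi s/2)},\tag{1}$$
$$\gamma_*=\gamma\Big(\frac N\tau\Big),\qquad\gamma_-=\gamma\Big(\frac{(1+\kappa)N}\tau\Big),\qquad\gamma_+=\gamma\Big(\frac{(1-2\kappa)N}{(1+\kappa)\tau}\Big).$$
Both $\gamma_\pm$ tend to $\gamma_*$ as $\kappa\to0$.

## III. Constant Downlink Noise: Minimax Analysis

The server can raise the noise level to any $t\ge N$, and it wants the gradient at noise level $t=0$. Algorithm 1 performs this extrapolation with one contact. The lemmas cited in this section are proved in the Appendix.

> **Algorithm 1: Extrapolated gradient $G_\lambda(w)$.** Put $b=\tau/(1+\kappa)$.
>
> 1. Draw $Y\in\mathbb R$ with density $\dfrac{\sin\pi\gamma_-}{2\gamma_-(\cosh\pi y+\cos\pi\gamma_-)}$.
> 2. Let $t\ge N$ solve $\cosh\frac{\pi t}{2b}=\cosh\frac{\pi N}{2b}\cosh\frac{\pi Y}2$.
> 3. Send $w+\sqrt{t^2-N^2}\,\zeta$, with $\zeta\sim\mathcal N(0,I/d)$, to a uniformly random client. The client uploads one stochastic gradient at the point it receives.
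> 4. Return the noisy reply multiplied by $W=\gamma_-e^{\lambda(1-\gamma_-)}\cos(\lambda Y)$.

Let $S(w)^2=\sigma^2+U^2+4Lf(w)+2L^2(N+2\tau)^2$. By Lemma 2, for $\lambda\ge0$ and $d\ge4\lambda/\kappa^2$,
$$\|\mathbb EG_\lambda(w)-\nabla f(w)\|\le3e^{-\lambda\gamma_-}S(w),\qquad\mathbb E\|G_\lambda(w)\|^2\le e^{2\lambda(1-\gamma_-)}S(w)^2.\tag{2}$$
We always take $\lambda=\mathcal O(\log K)$, so the condition on $d$ holds for large $K$.

### A. Strongly convex objectives

This case shows the origin of the exponent most directly.

**Theorem 1 (Strongly convex case).** *Under Assumptions 1–4, $\mathcal R_K^{\rm sc}=K^{-\gamma_*+o(1)}$. More precisely, for large $K$ and some $\lambda=(\frac12+o(1))\log K$,*
$$\frac cK\left(\frac{\cosh(\lambda(1-\gamma_+))-1}{\lambda N}\right)^2\le\mathcal R_K^{\rm sc}\le CK^{-\gamma_-}.\tag{3}$$
*For any fixed $N_0$, the bounds (3) are uniform over $0<N\le N_0$.*

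*Proof.* **Upper bound.** Take $e^{2\lambda}=K$ and $w_0=0$. Run $w_{k+1}=w_k-\eta_kG_\lambda(w_k)$ and output $w_K$. Let $D_k=\mathbb Ef(w_k)-\min f$, so that $\mathbb ES(w_k)^2\le C(1+D_k)$. We have
$$\langle\nabla f,\mathbb EG_\lambda\rangle\ge\tfrac12\|\nabla f\|^2-\tfrac12\|\mathbb EG_\lambda-\nabla f\|^2,\qquad\tfrac12\|\nabla f\|^2\ge\mu(f-\min f).$$
Together with smoothness and (2), these give
$$D_{k+1}\le(1-\mu\eta_k)D_k+C_1\big(\eta_kK^{-\gamma_-}+\eta_k^2K^{1-\gamma_-}\big)(1+D_k).$$
Choose $\eta_k=4/(\mu(k+k_0))$, where $k_0=\lceil C_2K^{1-\gamma_-}\rceil$ and $C_2$ is large. For large $K$ we have $C_1(K^{-\gamma_-}+\eta_kK^{1-\gamma_-})\le\mu/2$ and $k+k_0\le2K$. Hence
$$D_{k+1}\le\Big(1-\frac2{k+k_0}\Big)D_k+\frac{C_3K^{1-\gamma_-}}{(k+k_0)^2}.$$
Induction from $D_0\le\Delta$ gives $D_k\le C_4K^{1-\gamma_-}/(k+k_0)$. Finally, $\mathbb E\|\nabla f(w_K)\|^2\le2LD_K$.

**Lower bound.** Let $Q$ be the function of Lemma 3 and let $a=(1-2\kappa)N$. Since $Q(a)=1$, some $t_0\in(0,a)$ has $|Q'(t_0)|=(Q(0)-1)/a$. Fix $x_0$ of norm $t_0$ and set
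$$\psi(x)=c_0e^{-\lambda}Q(\|x+x_0\|).$$
By Lemma 3 and Cauchy's estimates, a small constant $c_0$ ensures $|\psi|\le\Delta$ and $\|\nabla^2\psi\|\le\mu$ on $\mathcal T_\tau$. Outside a ball of radius $(1-\kappa)N$ we have $\|\nabla\psi\|\le C\lambda e^{-\lambda}$.

Choose $\lambda\ge1$ so that $C\lambda e^{-\lambda}=\sigma/\sqrt{8rEK}$. The instances of Lemma 5 then satisfy Assumption 1, and that lemma gives
$$\mathcal R_K^{\rm sc}\ge\frac{\|\nabla\psi(0)\|^2}{6n^2}=\frac1{6n^2}\left(\frac{c_0e^{-\lambda}(Q(0)-1)}a\right)^2.$$
As $Q(0)=\cosh(\lambda(1-\gamma_+))$, this proves (3). For fixed $N$, the left side of (3) is $K^{-\gamma_++o(1)}$. Now let $\kappa\to0$. ∎

### B. Non-convex objectives

**Theorem 2 (Non-convex case).** *Under Assumptions 1–4,*
$$\mathcal R_K=K^{-\frac{2\gamma_*}{2+\gamma_*}+o(1)}.$$

Thus reaching gradient norm $\epsilon$ takes $\epsilon^{-1-2/\gamma_*+o(1)}$ rounds. One gradient of accuracy $\epsilon$ costs about $\epsilon^{-2/\gamma_*}$ rounds, and this cost must be paid about $1/\epsilon$ times.

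**Remark 1.** The lower bound of Theorem 1 holds in every dimension $d\ge\log^2K$. That of Theorem 2 uses a dimension polynomial in $K$, as in [17]. In both, smoothness is a property of the client losses $f_i$, and the stochastic gradients are subject only to Assumption 3.

*Proof of the upper bound.* Let $\epsilon$ be small and put
$$p=\lceil1/\kappa\rceil,\quad\rho=\epsilon^\kappa,\quad\eta=\epsilon/L,\quad M=\lceil\rho/\eta\rceil,\quad J=\lfloor4L\Delta/\epsilon^2\rfloor+1.$$
We may assume $\eta\le\rho\le1/p$. By smoothness, a constant $S_1$ bounds $S$ within distance one of $\{f\le\Delta\}$. For a small constant $\theta$, define $\lambda$, $V$ and $m$ by
$$e^{-\lambda\gamma_-}=\theta\epsilon,\qquad V=S_1^2e^{2\lambda(1-\gamma_-)},\qquad m=\Big\lceil\frac{V\log^2(1/\epsilon)}{M\epsilon^2}\Big\rceil.$$
A *sample* is an independent copy of $G_\lambda$, clipped to norm $V/(\theta\epsilon)$. Where $S\le S_1$, clipping changes the mean by at most $\theta\epsilon$. So a sample has bias at most $(3S_1+1)\theta\epsilon$ and second moment at most $V$.

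Let $\Lambda_0,\dots,\Lambda_p$ be the Lagrange basis for the nodes $0,\dots,p$, and put $c_l=\Lambda_l(\eta/\rho)-\Lambda_l(0)$. Then $|c_l|\le C/M$. For a real unit vector $z$, Cauchy's estimate bounds the derivative of order $p+1$ of $s\mapsto\nabla f(w+sz)$ by $p!L/\tau^p$. The interpolation remainder formula therefore gives
$$\Big\|\nabla f(w+\eta z)-\nabla f(w)-\sum_{l=0}^pc_l\nabla f(w+l\rho z)\Big\|\le C\eta\rho^p.\tag{4}$$

> **Algorithm 2: Descent with extrapolated gradients.** Set $w_0=0$. For $j=0,1,\dots,J$:
>
> 1. If $M$ divides $j$, let $g_j$ be the mean of $Mm$ samples at $w_j$.
> 2. Otherwise let $g_j=g_{j-1}+\sum_lc_l\bar g_l$, where $\bar g_l$ is the mean of $m$ samples at $w_{j-1}+l\rho z_{j-1}$.
> 3. If $\|g_j\|\le\epsilon$ or $j=J$, output $w_j$ and stop.
> 4. Set $z_j=-g_j/\|g_j\|$ and $w_{j+1}=w_j+\eta z_j$.

Call $j$ *good* if $\|g_j-\nabla f(w_j)\|\le\epsilon/4$. A step from a good index lowers $f$ by at least $\frac34\epsilon\eta-\frac L2\eta^2=\epsilon^2/(4L)$. If all indices are good, the algorithm therefore stops before $J$, at a point with $\|\nabla f\|\le5\epsilon/4$.

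Consider the run up to and including its first bad index. All its samples are taken where $S\le S_1$. An epoch of $M$ consecutive indices, starting at a multiple of $M$, uses at most $(p+2)Mm$ samples. Each has a coefficient of size at most $C/(Mm)$. Within an epoch, $g_j-\nabla f(w_j)$ is a sum of three terms:

- the remainders (4), which total at most $CM\eta\rho^p\le C\epsilon^{1+\kappa}$;
- the biases, which total at most $C\theta\epsilon$, with $C$ independent of $\theta$;
- a martingale with increments at most $A=CV/(\epsilon Mm)$ and total conditional variance at most $B=CV/(Mm)$.

For small $\theta$ and $\epsilon$, the first two sum to at most $\epsilon/8$. By Bernstein's inequality in Hilbert space [18], the maximal norm of the third exceeds $x$ with probability at most $2\exp(-x^2/(2B+2Ax/3))$. At $x=\epsilon/8$ this is at most $2e^{-c\log^2(1/\epsilon)}$.

Take a union bound over the epochs. Since $\|\nabla f(\hat w)\|\le\sqrt{2L\Delta}+LJ\eta=\mathcal O(1/\epsilon)$ always holds, we obtain $\mathbb E\|\nabla f(\hat w)\|^2\le2\epsilon^2$. The number of rounds is at most
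$$(J/M+1)(p+2)Mm=\mathcal O\big(\epsilon^{-1-\kappa-2/\gamma_-}\log^2(1/\epsilon)\big).$$
Hence $\mathcal R_K\le2K^{-2/(1+2\kappa+2/\gamma_-)}$ for large $K$. Let $\kappa\to0$. ∎

*Proof of the lower bound.* We hide $T$ directions that must be discovered in order. The signal that reveals the next direction is strong near their span, but the downlink noise keeps all queries away from that span.

**The losses.** Let $T$ be large, and put $\ell=\log T$, $\lambda=\ell/\gamma_+$ and $\delta=e^{-\lambda}=T^{-1/\gamma_+}$. Let $\bar Q=Q/Q(0)$, with $Q$ from Lemma 3. Define
$$\chi(s)=1-e^{-s^2/800},\qquad\varphi(s)=se^{-s^2/4},\qquad\Theta(s)=\int_0^se^{-t^2/(2\ell^2)}dt.$$
For $y\in\mathbb R^T$ and $v\in\mathbb R^d$, define
$$\Psi_1(y)=\sum_{j=1}^T\varphi(y_j)\prod_{i<j}\chi(y_i),\qquad\Psi_2(y)=\sum_{j=1}^T\big(3\ell+\Theta(y_j)-\varphi(y_j)\big),$$
$$\Phi_1(y,v)=e^{-\|v\|^2}\bar Q(\|v\|)\Psi_1(y),\qquad\Phi_2(y,v)=e^{-\|v\|^2}\Psi_2(y).$$

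Let $u_1,\dots,u_T$ be a uniformly random orthonormal family in $\mathbb R^d$. For $x\in\mathbb R^d$ put
$$y_j=\langle u_j,x\rangle,\qquad v_k=x-\sum_{j\le k}y_ju_j,\qquad v=v_T.$$
We regard $\Phi_1,\Phi_2$ as functions of $x$ through the linear isometry $x\mapsto(y,v)$. With $\epsilon=c_0/(\ell T)$, set
$$f_1=\frac\Delta2-n\epsilon\Phi_1,\qquad f_i=\frac\Delta2+\frac{n\epsilon}{n-1}\Big(\frac{\|x\|^2}{20\ell}-\Phi_2\Big)\quad(i\ge2).$$
By Lemma 6(a) and Cauchy's estimates, Assumptions 1 and 2 hold for a small constant $c_0$. By Lemma 6(b),
$$\|v\|\ge1\ \text{ or }\ y_T\le\ell\quad\Longrightarrow\quad\|\nabla f(x)\|\ge\frac\epsilon{10\ell}.\tag{5}$$

**The oracles.** Let $k(x)$ be the largest $j$ with $|y_j|>(\delta/T)\|v_{j-1}\|$, or $0$ if there is none. For $k=k(x)$, put $\hat y=(y_1,\dots,y_k,0,\dots,0)$ and $\hat v=v_k$. Define the truncated gradients
$$\Gamma_i(x)=\sum_j\partial_{y_j}\Phi_i(\hat y,\hat v)\,u_j+\nabla_v\Phi_i(\hat y,\hat v),\qquad i=1,2.$$
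Since $\Theta'(0)=\varphi'(0)$, the vector $\Gamma_2$ involves only $x$ and $u_1,\dots,u_k$. Since $\chi(0)=0$, the vector $\Gamma_1$ involves only these and $u_{k+1}$. Lemma 6(c) gives
$$\epsilon\|\nabla_x\Phi_i-\Gamma_i\|\le\frac{C\delta}{\sqrt T},\qquad\text{and}\qquad\epsilon\|\Gamma_1\|\le C\delta\ \text{ if }\|\hat v\|\ge(1-\kappa)N.\tag{6}$$

Let $q=C_1\delta^2$. Put $q(x)=q$ if $\|\hat v\|\ge(1-\kappa)N$, and $q(x)=1$ otherwise. Each oracle call draws independent coins $\xi\sim\mathrm{Ber}(q(x))$ and $\xi'\sim\mathrm{Ber}(q/T)$, using fresh uniform variables. It returns $\nabla f_i(x)$, with $\nabla_x\Phi_1$ and $\nabla_x\Phi_2$ replaced respectively by
$$\frac\xi{q(x)}\Gamma_1+\frac{\xi'}{q/T}(\nabla_x\Phi_1-\Gamma_1),\qquad\Gamma_2+\frac{\xi'}{q/T}(\nabla_x\Phi_2-\Gamma_2).$$
These oracles are unbiased. By (6) their variance is at most $C\delta^2/q$, which is below $\sigma^2$ for large $C_1$.

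Let $T$ be the least integer with $T^{1+2/\gamma_+}\ge20C_1rE^2K$, so that
$$rE^2Kq\le T/20.\tag{7}$$
Take $d$ to be a sufficiently large power of $K$.

**An ideal run.** Fix an algorithm. In the ideal run we keep a counter $\bar k$, initially $0$. We restrict the definition of $k(x)$ to $j\le\bar k$, and we set every $\xi'$ to zero. The counter increases by one, up to $T$, whenever a call to client 1 has $\xi=1$.

Until the counter reaches $j$, the ideal run is determined by $u_1,\dots,u_{j-1}$ and by randomness independent of the family. Given these, $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. For any query point, or for the output, Markov's inequality gives
$$\mathbb P\big(\bar k<j,\ |y_j|>(\delta/T)\|v_{j-1}\|\big)\le\frac{T^2}{\delta^2(d-T)}.$$
By the choice of $d$, the union of these at most $(rEK+1)T$ events has probability at most $1/10$. By (7), some real coin $\xi'$ equals one with probability at most $1/20$. Outside these events, the real and ideal runs coincide and $k(\hat w)\le\bar k$.

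It remains to bound the counter. Condition on the whole family and on the history before a contact with client 1. Until the first $\xi=1$, all answers in this contact are zero. The offsets used after zero answers are independent of $\nu$. Since $\|\hat v\|\ge\|v\|$, Lemma 4 shows that some $\xi$ equals one with probability at most
$$E\big(q+e^{-\kappa^2d/8}\big)\le2Eq.$$
A contact raises the counter by at most $E$. By (7), the final counter has mean at most $T/10$, so it equals $T$ with probability at most $1/10$.

Consequently $k(\hat w)<T$ with probability at least $3/4$. On that event the output satisfies $|y_T|\le(\delta/T)(\|v\|+|y_T|)$, so either $\|v\|\ge1$ or $|y_T|\le1$. By (5), for some fixed orthonormal family,
$$\mathbb E\|\nabla f(\hat w)\|^2\ge\frac c{T^2\ell^4}\ge\frac{c\,K^{-2\gamma_+/(2+\gamma_+)}}{\log^4K}.$$
Let $\kappa\to0$. ∎

### C. When the floor is real

We now ask how far Assumption 1 can be weakened. Let $(L_p)_{p\ge0}$ be a positive log-convex sequence with $L_0=1$ and $L_2=L$. We recall Banach's theorem that the operator norm of a symmetric form on a Euclidean space is attained with all arguments equal.

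**Theorem 3 (Dichotomy).** *Replace Assumption 1 by the requirement that $f_i\in C^\infty(\mathbb R^d)$ and $\|\nabla^pf_i\|\le L_p$ for all $p\ge2$. Fix any $N>0$.*

1. *If $\sum_pL_p/L_{p+1}=\infty$, then $\mathcal R_K\to0$.*
2. *If $\sum_pL_p/L_{p+1}<\infty$, then $\liminf_K\mathcal R_K\ge\liminf_K\mathcal R_K^{\rm sc}>0$.*

The second case includes the Gevrey classes $L_p=c^p(p!)^s$ with $s>1$. In particular, under $L$-smoothness alone no algorithm in our model removes the floor found in [1].

*Proof.* **Part 1.** The Denjoy–Carleman theorem [19, §1.3] states the following for a log-convex sequence with divergent sum: a function on $\mathbb R$ with $|h^{(p)}|\le C^{p+1}L_p$ for all $p$ that vanishes on an interval vanishes identically.

Consider the space of smooth $h:\mathbb R\to\mathbb R$ with finite norm
$$\|h\|_*=\max\Big\{|h(0)|,\ \sup_{p\ge1}\frac{\|h^{(p)}\|_\infty}{2^pL_{p+1}}\Big\}.$$
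Applying the theorem to $h'$ and the shifted sequence shows that only $h=0$ vanishes on $[N,N+1]$. By Arzelà–Ascoli, the unit ball is compact under locally uniform convergence. Hence for every $\beta>0$ there is $A_\beta$ such that
$$|h(0)|\le\beta\|h\|_*+A_\beta\max_{[N,N+1]}|h|.$$
Indeed, otherwise a limit of unit-norm counterexamples would vanish on $[N,N+1]$ but not at $0$.

By the Hahn–Banach and Riesz theorems, there is a finite signed measure $\alpha$ on $[N,N+1]$ with $|h(0)-\int h\,d\alpha|\le\beta\|h\|_*$ for all $h$. In Algorithm 1, draw $t$ from $|\alpha|/\|\alpha\|$, and use the weight $\pm\|\alpha\|$ given by the sign of $\alpha$ at $t$.

For $\|\omega\|\le2$ and a unit vector $z$, the function $h(t)=\langle z,\nabla f(w+t\omega)\rangle$ has $\|h\|_*\le\max\{1,\|\nabla f(w)\|\}$. For $\omega\sim\mathcal N(0,I/d)$, the event $\|\omega\|>2$ has probability at most $e^{-d/2}$. Splitting on this event as in Lemma 2, on $\{f\le\Delta\}$ the estimator has bias at most $C\beta+C(1+\|\alpha\|)e^{-d/4}$ and second moment at most $C\|\alpha\|^2$.

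Fix $\epsilon$ and take $\beta$ to be a small multiple of it. Run Algorithm 2 with $M=1$ and $\lfloor K/(J+1)\rfloor$ unclipped estimates per step. By Chebyshev's inequality, all indices are good with probability tending to one, uniformly in $d\ge\log^2K$. Thus $\limsup_K\mathcal R_K\le2\epsilon^2$ for every $\epsilon$.

**Part 2.** The ratios $m_p=L_p/L_{p-1}$ are non-decreasing and $\sum1/m_p<\infty$. Hence $m_p/p\to\infty$, and so $p!\le CL_p$.

Choose positive numbers $a_0,a_1,\dots$ with sum $N^2/4$ and $a_pm_p\to\infty$. For $p\ge1$ one may take $a_p$ proportional to $m_p^{-1}(\sum_{j\ge p}m_j^{-1})^{-1/2}$. Following [19, §1.3], let $\phi$ be the convolution of the uniform densities on the intervals $[0,a_p]$. It is supported in $[0,N^2/4]$, and for every $\beta\in(0,1)$,
$$\|\phi^{(p)}\|_\infty\le\frac{2^p}{a_0\cdots a_p}\le C_\beta\beta^pL_p.$$

The $p$-th derivative of $\phi(\|x\|^2)$ along a unit vector $z$ equals
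$$\sum_{k\le p/2}\frac{p!}{k!(p-2k)!}\,(2\langle x,z\rangle)^{p-2k}\,\phi^{(p-k)}(\|x\|^2).$$
The coefficient is at most $3^pk!\le C3^pL_k$, and log-convexity gives $L_kL_{p-k}\le L_p$. The sum is therefore bounded by $CC_\beta(p+1)(3\max\{1,N\}\sqrt\beta)^pL_p$. For a small fixed $\beta$ this is at most $C'L_p$.

Apply Lemma 5 to $\psi(x)=c_0\phi(\|x+x_0\|^2)$, where $\phi'(\|x_0\|^2)\ne0$ and $c_0$ is small. This function vanishes outside a ball of radius $N/2$, and $\|\nabla\psi(0)\|$ is a positive constant independent of $d$ and $K$. ∎

## IV. Theory Guided SNR Control

The matching bounds determine how clean the downlink has to be.

**Corollary 1.** *Let Assumptions 1–4 hold.*

1. *For fixed $N<\tau\log3/\pi$ we have $\sqrt K\,\mathcal R_K\to0$. For fixed $N>\tau\log3/\pi$ we have $\sqrt K\,\mathcal R_K\to\infty$.*
2. *Suppose a run of $K$ rounds uses a noise level $N_K\le N_0$. Then $\mathcal R_K^{\rm sc}=\mathcal O(1/K)$ if and only if $N_K^2=\mathcal O(1/\log^2K)$.*

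*Proof.* The exponent in Theorem 2 decreases strictly with $N$. It equals $1/2$ when $\gamma_*=2/3$, that is, when $\cosh(\pi N/2\tau)=2/\sqrt3$. This gives part 1.

For part 2, take $\kappa=1/4$. By (1), both $1-\gamma_\pm$ lie between $cN_K$ and $CN_K$. Using $\cosh x-1\ge x^2/2$ in (3),
$$c\,(N_K\log K)^2\le K\mathcal R_K^{\rm sc}\le Ce^{CN_K\log K}.\qquad∎$$

### A. Implications

The table lists the minimax rates, with rounded exponents and up to factors $K^{o(1)}$.

| $N/\tau$ | $0.1$ | $\log3/\pi\approx0.35$ | $1$ | $2$ |
|---|---|---|---|---|
| Strongly convex | $K^{-0.90}$ | $K^{-2/3}$ | $K^{-0.26}$ | $K^{-0.055}$ |
| Non-convex | $K^{-0.62}$ | $K^{-1/2}$ | $K^{-0.23}$ | $K^{-0.054}$ |

For large $N/\tau$ the exponent is about $\frac4\pi e^{-\pi N/2\tau}$. Worst-case convergence is then very slow, although there is no floor. This suggests spending enough power to bring $N$ to a fraction of $\tau$, and then extrapolating.

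The noise added by the server costs a mean energy of at most $2N\tau+\tau^2$ per transmission, whatever $K$ is. As in [1], we measure the quality of the link by $N^2$. When the iterates have bounded second moment, as they do in Theorem 1, the required SNR is $\mathcal O(1/N^2)$.

## V. Conclusion

In high dimension, constant downlink noise forces an error floor exactly when the loss class is not quasi-analytic. For analytic losses it instead determines the convergence exponent, which we computed for strongly convex and non-convex objectives. The results are asymptotic and worst-case: the constants are not optimized, and no experiments are reported. Open questions include the $K^{o(1)}$ factors, the regime $d\lesssim\log K$, and adaptation to an unknown $\tau$.

## Appendix: Lemmas and Proofs

We use Cauchy's estimates in a dimension-free form. If a holomorphic function is bounded by $B$ on a complex ball of radius $s$, then its gradient and Hessian at the center have norms at most $B/s$ and $4B/s^2$.

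**Lemma 1.** *Let $b,t,W$ be as in Algorithm 1. Let $h$ be an even, vector-valued holomorphic function on an open strip containing $\{|\operatorname{Im}s|\le b\}$, with $\|h(s)\|\le c_0+c_1|s|$. Then*
$$\|h(0)-\mathbb E[Wh(t)]\|\le e^{-\lambda\gamma_-}\big(c_0+c_1(N+2b)\big).$$
*Moreover, $\mathbb Et^2\le(N+b)^2$.*

*Proof.* Write $\gamma=\gamma_-$ and $A=\cosh(\pi N/2b)$, so that $A\sin(\pi\gamma/2)=1$. For $F$ holomorphic near the strip $0\le\operatorname{Re}z\le1$ and of polynomial growth, the Poisson formula [20] reads
$$F(\gamma)=\int F(iy)P_0(y)\,dy+\int F(1+iy)P_1(y)\,dy,$$
$$P_0(y)=\frac{\sin\pi\gamma}{2(\cosh\pi y-\cos\pi\gamma)},\qquad P_1(y)=\frac{\sin\pi\gamma}{2(\cosh\pi y+\cos\pi\gamma)}.$$
Taking $F=1,z,z^2$ gives $\int P_0=1-\gamma$, $\int P_1=\gamma$ and $\int y^2(P_0+P_1)=\gamma(1-\gamma)$. So $Y$ has density $P_1/\gamma$, $\mathbb EY^2\le1$ and $\int|y|P_0\le1$. The addition formula for $\cosh$ gives $t\le N+b|Y|$, which proves the moment bound.

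The map $s\mapsto\cosh(\pi s/2b)$ takes $\{|\operatorname{Im}s|\le b\}$ onto the closed right half-plane. On $\{|\operatorname{Im}s|<2b\}$ it identifies only $s$ with $-s$. Since $h$ is even, $h(s)=H(\cosh(\pi s/2b))$ with $H$ holomorphic near that half-plane. Also $H$ grows at most logarithmically, because $|\cosh u|\ge\sinh|\operatorname{Re}u|$.

Apply the Poisson formula to
$$F(z)=e^{\lambda(z-\gamma)}H\big(A\sin(\pi z/2)\big).$$
We have $F(\gamma)=h(0)$. On $z=1+iy$ the argument of $H$ is $A\cosh(\pi y/2)$, which is even in $y$. The integral against $P_1$ is therefore $\mathbb E[Wh(t)]$.

On $z=iy$ the argument of $H$ is $iA\sinh(\pi y/2)$. It corresponds to $s=x+ib$ with $\sinh(\pi x/2b)=A\sinh(\pi y/2)$, so $|x|\le N+b|y|$. Hence
$$\|F(iy)\|\le e^{-\lambda\gamma}\big(c_0+c_1(N+b+b|y|)\big).$$
Integrating against $P_0$ completes the proof. ∎

**Lemma 2.** *The bounds (2) hold when $d\ge4\lambda/\kappa^2$.*

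*Proof.* The client receives $w+t\omega$, where $\omega\sim\mathcal N(0,I/d)$ is independent of $Y$. By symmetry,
$$\mathbb EG_\lambda(w)=\mathbb E[Wh_\omega(t)],\qquad h_\omega(s)=\tfrac12\big(\nabla f(w+s\omega)+\nabla f(w-s\omega)\big).$$
The function $h_\omega$ is even and holomorphic for $|\operatorname{Im}s|<\tau/\|\omega\|$. There it satisfies $\|h_\omega(s)\|\le\|\nabla f(w)\|+L\|\omega\||s|$.

Let $Z=\|\nabla f(w)\|+L\|\omega\|(N+2\tau)$, so that $\mathbb EZ^2\le S(w)^2$. If $\|\omega\|<1+\kappa$, Lemma 1 bounds the bias given $\omega$ by $e^{-\lambda\gamma_-}Z$. For every $\omega$, this bias is at most $2e^{\lambda(1-\gamma_-)}Z$.

Gaussian concentration gives $\mathbb P(\|\omega\|\ge1+\kappa)\le e^{-\kappa^2d/2}$. By Cauchy–Schwarz, the total bias is at most
$$e^{-\lambda\gamma_-}\big(1+2e^{\lambda-\kappa^2d/4}\big)S(w)\le3e^{-\lambda\gamma_-}S(w).$$
For the second bound, $|W|\le e^{\lambda(1-\gamma_-)}$, and the reply has second moment at most
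$$\sigma^2+U^2+\frac2n\sum_i\|\nabla f_i(w)\|^2+2L^2\mathbb Et^2\le S(w)^2.\qquad∎$$

**Lemma 3.** *Let $a=(1-2\kappa)N$, $\bar b=(1+\kappa)\tau$, $\lambda\ge1$ and*
$$Q(t)=\cosh\left(\frac{2\lambda}\pi\arccos\frac{\cosh(\pi t/2\bar b)}{\cosh(\pi a/2\bar b)}\right).$$
*The following hold, with $C$ depending only on $\kappa$ and $\tau$.*

*(a) The function $x\mapsto Q(\|x\|)$ is real on $\mathbb R^d$ and extends holomorphically to $\mathcal T_{\bar b}$, where it is bounded by $e^\lambda$.*

*(b) $Q(0)=\cosh(\lambda(1-\gamma_+))$ and $Q(a)=1$. On $\mathbb R$, $|Q|\le Q(0)$ and $|Q'|\le C\lambda Q(0)$.*

*(c) For real $t\ge(1-\kappa)N$, $|Q(t)|\le1$ and $|Q'(t)|\le C\lambda$.*

*Proof.* (a) For $|\operatorname{Im}t|<\bar b$, the argument of the arccosine has positive real part. Its arccosines with real part in $(-\pi/2,\pi/2)$ form a pair $\pm\vartheta$. Since $\cosh$ is even, $Q$ is well defined, even and holomorphic, with $|Q|\le\cosh\lambda$. For real $t$, $\vartheta$ is real or imaginary, so $Q(t)$ is real.

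If $z\in\mathbb C^d$ and $t^2=\sum_jz_j^2$, then
$$(\operatorname{Im}t)^2=\tfrac12\big(|t^2|-\operatorname{Re}t^2\big)\le\|\operatorname{Im}z\|^2.$$
As $Q$ is a holomorphic function of $t^2$, this gives the extension.

(b), (c) The two values follow from (1). On $[0,a]$ the function $Q$ decreases. For $t>a$ the arccosine is imaginary, so $Q$ is the cosine of a real number. Differentiating and using the convexity of $\sinh$ on $[0,\infty)$,
$$|Q'(t)|\le\frac\lambda{\bar b}\left(1-\frac{\sinh^2(\pi a/2\bar b)}{\sinh^2(\pi t/2\bar b)}\right)^{-1/2}\le\frac\lambda{\bar b}\Big(1-\frac{a^2}{t^2}\Big)^{-1/2}.$$
This proves (c) and the bound $|Q|\le Q(0)$ on $\mathbb R$. The three-lines theorem then gives $|Q|\le eQ(0)$ for $|\operatorname{Im}t|<\bar b/\lambda$, and Cauchy's estimate bounds $Q'$ on $\mathbb R$. ∎

**Lemma 4.** *For a fixed $x$ and an orthogonal projection $\Pi$ of rank $m\ge(1-\kappa)d$,*
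$$\mathbb P\big(\|\Pi(x+\nu)\|\le(1-\kappa)N\big)\le e^{-\kappa^2d/8}.$$

*Proof.* Among balls of a given radius, the centered one has the largest Gaussian measure (Anderson's inequality). So the probability is at most $\mathbb P(\chi_m^2\le(1-\kappa)m)\le e^{-\kappa^2m/4}$. ∎

**Lemma 5.** *Let $|\psi|\le\Delta$ and $\|\nabla^2\psi\|\le\mu$ on $\mathbb R^d$. Suppose that $\|\nabla\psi\|\le\sigma/\sqrt{8rEK}$ outside a ball of radius $(1-\kappa)N$. Consider the two instances*
$$f_1=\Delta\pm\psi,\qquad f_i=\frac{n\mu}{n-1}\|x\|^2\quad(i\ge2).$$
*They have $L$-smooth losses, satisfy Assumption 2, and have $\mu$-strongly convex objectives $f^\pm$. For large $K$ and $d\ge\log^2K$, there are oracles satisfying Assumption 3 under which every algorithm has risk at least $\|\nabla\psi(0)\|^2/(6n^2)$ on one of them.*

*Proof.* The first claims follow from $f^\pm=\mu\|x\|^2+(\Delta\pm\psi)/n$, $n\ge2$ and $\mu\le L/4$. Put $g=\|\nabla\psi(0)\|/n$. Taking the sum and the difference of the two gradients gives, for every $x$,
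$$\|\nabla f^+(x)\|+\|\nabla f^-(x)\|\ge\max\{4\mu\|x\|,\ 2g-\mu\|x\|\}\ge g.$$

Let all oracles be exact, except that outside the ball client 1 returns $(\xi/q)\nabla f_1$, with $\xi\sim\mathrm{Ber}(q)$ and $q=1/(8rEK)$. Its variance is at most $\sigma^2$.

Compare both instances with the run in which client 1 always returns zero. In that run, the offsets of client 1 are independent of the current $\nu$. By Lemma 4, one of its queries enters the ball with probability at most $rEKe^{-\kappa^2d/8}\le1/8$. Some coin equals one with probability at most $1/8$. Otherwise all three runs have the same output. The mean of the two risks is thus at least $\frac34\cdot\frac{g^2}4\ge\frac{g^2}6$. ∎

**Lemma 6.** *In the lower bound of Theorem 2, the following hold for large $T$.*

*(a) $\Phi_1$ and $\Phi_2$ extend holomorphically to the tube of radius $\bar b$ in $\mathbb C^{T+d}$, where $|\Phi_i(y,v)|\le C\ell Te^{-\|\operatorname{Re}v\|^2}$.*

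*(b) The implication (5) holds.*

*(c) The bounds (6) hold.*

*Proof.* We have $Q(0)\ge\frac12e^{\lambda(1-\gamma_+)}=1/(2T\delta)$. So Lemma 3 gives
$$|\bar Q|\le2T\ \text{ on the strip},\qquad|\bar Q|\le1,\ \ |\bar Q'|\le C\ell\ \text{ on }\mathbb R,\tag{8}$$
$$|\bar Q|+|\bar Q'|\le C\ell T\delta\ \text{ on }[(1-\kappa)N,\infty).\tag{9}$$
We also use the telescoping inequality
$$\sum_j(1-\beta_j)\prod_{i<j}\beta_i\le1\qquad(0\le\beta_j\le1).\tag{10}$$

(a) If $|F_0|\le B$ on $\mathbb R^T$, the convolution of $F_0$ with the standard Gaussian density is entire and bounded by $Be^{\|\operatorname{Im}y\|^2/2}$. The functions $\chi,\varphi,\Theta$ are the one-dimensional Gaussian convolutions of
$$\chi_0(s)=1-\frac{20}{\sqrt{399}}e^{-s^2/798},\qquad\varphi_0(s)=2\sqrt2\,se^{-s^2/2},\qquad\Theta_0(s)=\Theta\Big(\frac{\ell s}{\sqrt{\ell^2-1}}\Big).$$
So $\Psi_1,\Psi_2$ are the Gaussian convolutions of the same expressions in $\chi_0,\varphi_0,\Theta_0$. We have $1-|\chi_0(s)|\ge\frac12e^{-s^2/798}$, and hence $|\varphi_0|\le C(1-|\chi_0|)$. Also $|\Theta_0|\le\ell\sqrt{\pi/2}$.

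With (10), these give $|\Psi_1|\le C$ and $|\Psi_2|\le C\ell T$ on the tube. The claim follows from (8), Lemma 3(a) and $|e^{-\sum_jv_j^2}|\le e^{\bar b^2-\|\operatorname{Re}v\|^2}$, where the sum runs over the coordinates of $v$.

(b) Write $f=\Delta/2+\epsilon F$, where $F=\|x\|^2/(20\ell)-\Phi_1-\Phi_2$. On the real line, $|\varphi|\le1-\chi$, $|\varphi'|\le1$ and $|\chi'|\le0.04$. By (10), $|\Psi_1|\le1$ on $\mathbb R^T$. Also $\Psi_2\ge\ell T$.

Put $s=\|v\|$. For $s>0$, the derivative of $F$ in the direction $v/s$ is
$$\frac s{10\ell}+e^{-s^2}\big(2s(\Psi_2+\bar Q\Psi_1)-\bar Q'\Psi_1\big)\ge\frac s{10\ell}+e^{-s^2}(s\ell T-C\ell).$$
For $s\ge T^{-1/2}$, this is at least $s/(10\ell)+e^{1-s^2}\ge1/(10\ell)$.

Now suppose $s<T^{-1/2}$ and $y_T\le\ell$. Let $j$ be the first index with $y_j\le\ell$. Then $e^{-s^2}$ and $\bar Q(s)$ are $1-o(1)$ as $T\to\infty$, uniformly in $x$. So is $\prod_{i<j}\chi(y_i)$, which is at least $1-Te^{-\ell^2/800}$. By (10),
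$$\partial_j\Psi_1=\big(\varphi'(y_j)+\chi'(y_j)R\big)\prod_{i<j}\chi(y_i)\qquad\text{with }|R|\le1.$$
The terms in $\varphi'$ from $\Phi_1$ and $\Phi_2$ cancel up to $o(1)$, which leaves
$$\partial_{y_j}F\le\frac{y_j}{10\ell}-e^{-y_j^2/(2\ell^2)}+0.04+o(1).$$
The first two terms sum to at most $-0.5$ if $|y_j|\le\ell$, and to at most $-0.1$ if $y_j<-\ell$. Hence $\|\nabla F\|\ge0.05\ge1/(10\ell)$.

(c) Since $\nabla_v\Phi_i$ is parallel to $v$, the gradient $\nabla_x\Phi_i$ is the expression defining $\Gamma_i$, evaluated at $(y,v)$. For $j>k(x)$ we have $|y_j|\le(\delta/T)\|v_{j-1}\|\le(\delta/T)\|\hat v\|$. Therefore
$$\|y-\hat y\|=\|v-\hat v\|\le\frac\delta{\sqrt T}\|\hat v\|\le\tfrac12\|\hat v\|.$$
By (a) and Cauchy's estimates, the Hessian of $\Phi_i$ on the segment from $(\hat y,\hat v)$ to $(y,v)$ has norm at most $C\ell Te^{-(\|\hat v\|/2-\bar b)_+^2}$. The function $se^{-(s/2-\bar b)_+^2}$ is bounded on $[0,\infty)$, and $\epsilon\ell T=c_0$. This gives the first bound in (6).

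The second bound follows from (9), since $\Psi_1$ and, by Cauchy's estimate, $\nabla\Psi_1$ are bounded by a constant on $\mathbb R^T$. ∎
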